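# Two Exceptional Capacities Make the Nucleolus of Non-Simple Bipartite $b$-Matching Games Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted non-simple bipartite $b$-matching games in which all but $k$ players have the same capacity $c$. For $k=0$ these are rescaled assignment games. We show that for $k=2$, with $c$ part of the input, computing the nucleolus is strongly NP-hard and testing core membership is strongly coNP-complete. This holds even if the two exceptional capacities are $c-1$ and $c-2$ and the maximum degree is 5. Two exceptions are needed unless P = NP, since we solve both problems in polynomial time when $k\le 1$. We also solve them in polynomial time for every constant $k$ when $c\le 3$.

## 1 Introduction

Suppose that suppliers and retailers trade truckloads of a good, and that the profit on a truckload depends on the pair who trade it. Almost every firm holds the same standard licence, which limits the number of truckloads it may handle. We ask how many firms with a different limit it takes to make a fair division of the profit intractable.

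Such a market is a *non-simple bipartite $b$-matching game*, also called a *transportation game*. It is given by a bipartite graph $G=(N,E)$ with sides $A$ and $B$, positive integer capacities $b_v$, and rational edge weights $w$. A *$b$-matching* is a vector $y\in\mathbb Z_{\ge0}^E$ in which the *load* $y(\delta(v))$ of each vertex $v$ is at most $b_v$. If equality holds, $v$ is *saturated*. The players are the vertices, and the value $\nu(S)$ of a coalition $S\subseteq N$ is the maximum of $w\cdot y$ over the $b$-matchings of $G[S]$. The *simple* variant also requires $y\le 1$. All games below are non-simple and bipartite unless we say otherwise.

An *imputation* is an allocation $x\in\mathbb R^N_{\geq 0}$ with $x(N)=\nu(N)$. The *excess* of a coalition is $e(S,x):=x(S)-\nu(S)$, and the *core* consists of the imputations with no negative excess. Let $\theta(x)$ list the excesses of the coalitions $\varnothing\ne S\subsetneq N$ in non-decreasing order. The *nucleolus* $\eta$ is the unique imputation that maximizes $\theta$ lexicographically [15]. Our games have non-empty cores [13], so $\eta$ lies in the core.

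Fix a positive integer $c$. We call a vertex *regular* if $b_v=c$ and *exceptional* otherwise. We write $X$ for the set of exceptional vertices and put $k:=|X|$. Our main result is proved in Section 2.

**Theorem 1.1.** *Consider games with exactly two exceptional vertices, of capacities $c-1$ and $c-2$, where $c$ is part of the input. Deciding whether a given allocation is the nucleolus is coNP-hard, and deciding whether it lies in the core is coNP-complete. Both statements hold for graphs of maximum degree 5, with all numbers being integers bounded by a polynomial in $|N|$. In particular, computing the nucleolus of these games is strongly NP-hard.*

Könemann, Toth and Zhou [11] proved that recognizing the nucleolus of a simple bipartite 3-matching game is hard. They also gave two polynomial-time algorithms. One is for non-simple games with $b\equiv2$. The other is for simple games with capacity 2 on one side and capacity 1 on the other, and it tolerates a constant number of vertices of capacity 2 on the second side.

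Their non-simple result extends to every uniform capacity $c$, because the game is then $c$ times an assignment game. One might hope that it, too, tolerates a constant number of exceptions. They note that two vertices of capacity 1 already break the lemma on which their proof rests. Theorem 1.1 shows that, for general $c$, no efficient algorithm tolerates two exceptions unless P = NP.

In Section 3 we show that one exception is harmless, and that the hope is justified for small $c$.

**Theorem 1.2.** *The nucleolus can be computed, and core membership can be tested, in polynomial time in each of the following cases:*

*(i) $k\le1$;*

*(ii) $c\le3$ and $k$ is a constant.*

*The weights and the exceptional capacities are arbitrary, and all numbers may be given in binary.*

The non-simple result of [11] is the case $c=2$, $k=0$. Its proof lists the coalitions all of whose optimal $b$-matchings are connected. One exceptional vertex can make this list exponentially long: take a unit-weight star with $2q$ regular leaves and a centre of capacity $qc$. We therefore build a separation oracle instead.

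### 1.1 Related Work

Assignment games, the case $b\equiv1$, are due to Shapley and Shubik [16], and Solymosi and Raghavan [17] computed their nucleolus in polynomial time. Könemann, Pashkovich and Toth [9] did so for $b\equiv1$ on general graphs, and Bateni et al. [1] for bipartite graphs with capacity 1 on one side. Vazirani [18] discusses how LP duality describes the whole core for uniform capacities, but not for general ones. See [2] for a survey.

For simple games, core membership is coNP-complete when $b\equiv3$ [3] and polynomial when $b\le2$ [3, 14]. For non-simple games, the closest result to Theorem 1.1 is due to Gangam, Taherijam and Vazirani [7], who proved that core membership is coNP-complete. Their reduction is from Knapsack and uses the item sizes as capacities, so it needs many different capacities written in binary. We know of no published hardness result for the nucleolus of transportation games.

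Könemann and Toth [10] reduced nucleolus computation to minimizing the excess over the coalitions outside a linear subspace. Ebert and Ellerbrock [5] phrase this through a single non-zero constraint. For simple games with $b\le2$, they relate the resulting problem to shortest non-zero cycles in undirected graphs. Our algorithms use this framework.

### 1.2 The Maschler Scheme

We will use the definition of the nucleolus only through the following standard fact.

**Observation 1.3.** *Let $x$ be an imputation and $\mathcal S$ a non-empty family of non-empty proper coalitions. If $e(S,x)=e(S,\eta)$ for all $S\notin\mathcal S$, then $\min_{S\in\mathcal S}e(S,\eta)\ge\min_{S\in\mathcal S}e(S,x)$.*

Indeed, suppose the left side $t$ were smaller. Then $\theta(\eta)$ and $\theta(x)$ would have the same entries below $t$, and $\theta(\eta)$ would have more entries equal to $t$.

This gives the scheme of Maschler, Peleg and Shapley [12], which we start from the core $Q_0$. As long as $Q_{\ell-1}$ is not a point, let $\mathcal S_\ell$ be the family of coalitions $S$ for which $x(S)$ is not constant on $Q_{\ell-1}$, and solve
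$$\max\{\epsilon:\ x\in Q_{\ell-1},\ \ e(S,x)\ge\epsilon\ \text{ for all } S\in\mathcal S_\ell\}.\tag{$P_\ell$}$$
Let $\epsilon_\ell$ be the optimal value and $Q_\ell$ the set of optimal $x$. Observation 1.3 gives $\eta\in Q_\ell$. By convexity, some coalition of $\mathcal S_\ell$ has excess $\epsilon_\ell$ throughout $Q_\ell$, so the dimension drops. Hence the scheme reaches $\{\eta\}$ within $|N|$ rounds.

### 1.3 Basic $b$-Matchings

The *support* of a $b$-matching $y$ of $G[S]$ is the graph on $S$ formed by the edges of positive value. An edge is *full* if its value is $c$. The following structure is well known.

**Lemma 1.4.** *Every $G[S]$ has a maximum weight $b$-matching whose support is a forest with at most one unsaturated vertex in each component. In such a forest, a component with no exceptional vertex is a single vertex or a single full edge.*

*Proof.* The polytope $\{y\ge0: y(\delta(v))\le b_v\}$ is integral because $G$ is bipartite. Let $y$ be an optimal vertex. If its support contained a cycle, or a path joining two unsaturated vertices, we could perturb $y$ alternately along it in both directions, which is impossible at a vertex.

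A component that has an edge has two leaves, so it has a saturated leaf. If all its vertices are regular, the edge at this leaf is full and saturates both of its ends. ∎

We call such a $b$-matching *basic*.

## 2 Hardness

This section proves Theorem 1.1. We reduce from the following problem.

**Problem (Two Disjoint Paths).** Given a digraph $D$ and distinct nodes $s_1,t_1,s_2,t_2$, decide whether there are vertex-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

**Theorem 2.1 (Fortune, Hopcroft and Wyllie [6]).** *Two Disjoint Paths is NP-complete.*

The idea is that the values of a $b$-matching alternate between $r$ and $c-r$ along a path of saturated regular vertices of degree two in the support. When $r$ is small and $c$ is large, such a path can be cheap in one direction and expensive in the other. Two exceptional vertices suffice to force it through a prescribed arc.

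As in [3, 11], we attach a gadget to each vertex so that an optimal $b$-matching of the whole graph is known. Our gadgets must also determine the nucleolus almost completely, using only regular vertices. We construct them in Section 2.1, encode paths in Section 2.2, and complete the reduction in Section 2.3.

### 2.1 The Gadget Graph

**Definition 2.2 (Network).** A *network* consists of integers $c\ge3$ and $W\ge2c$, a bipartite graph $H$, disjoint independent sets $X\neq\varnothing$ and $F$ in $H$, and an integer *slack* $c\le\sigma(e)<W$ for each edge. Each $h\in X$ has a capacity $2\le b_h<c$, and all other vertices have capacity $c$. The vertices of $F$ are *free*, and those outside $X\cup F$ are *inner*.

For $Y\subseteq X$, a *$Y$-routing* is a $b$-matching $y$ of $H$ that saturates every vertex of $Y$ and gives every inner vertex load $0$ or $c$. Its *cost* is $\sigma\cdot y$. Let $\rho(Y)$ be the minimum cost of a $Y$-routing, or $\infty$ if there is none.

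We extend $H$ to a bipartite graph $G=(N,E)$ by adding vertices of capacity $c$.

- For each $h\in X$, add a vertex $h'$ and an edge $hh'$ of slack 0.
- For each inner vertex $v$, add a path $P_v=u_1u_2\cdots u_{4W+2}$ in which $u_{2W+1}=v$ and the other vertices are new. The edge $u_iu_{i+1}$ has slack 0 for odd $i$ and slack 1 for even $i$. There are thus $W$ edges of slack 1 on each side of $v$.

Next we give each vertex a *price* $\pi_v$. The free vertices and the vertices $h'$ have price 0. The two ends of each $P_v$ have price 1. All other vertices have price $W$. The weights
$$w(uv):=\pi_u+\pi_v-\sigma(uv)$$
are positive integers of size at most $2W$. We study the game on $G$, whose set of exceptional vertices is $X$.

For $\tau\in\mathbb R^X$, define $x^\tau$ by
$$x^\tau_h=b_hW-\tau_h,\qquad x^\tau_{h'}=\tau_h\qquad(h\in X),$$
and $x_v^\tau=b_v\pi_v$ for all other $v$. Every $b$-matching $y$ of $G[S]$ satisfies
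$$x^0(S)-w\cdot y=\sigma\cdot y+\sum_{v\in S}\pi_v\bigl(b_v-y(\delta(v))\bigr).\tag{1}$$
So $e(S,x^0)$ is the minimum of the right side over all $y$, and is non-negative.

The edges of slack 0 and the singletons of $F$ partition $N$. We call these sets *blocks*. By (1), each block has excess 0 under $x^0$, so $\nu(N)\geq x^0(N)$. Since $e(N,x^0)\ge0$, we get $\nu(N)=x^0(N)=x^\tau(N)$. The values of the blocks thus add up to $\nu(N)$, and therefore
$$\text{every union of blocks has excess 0 under every core allocation.}\tag{2}$$

For $\varnothing\ne Y\subseteq X$, put
$$\mu(Y):=\min\{e(S,x^0):\ h\in S\text{ and }h'\notin S\text{ for all }h\in Y\}.$$

**Lemma 2.3.** *We have $\mu(Y)\ge2c|Y|$ and $\min\{\mu(Y),W\}=\min\{\rho(Y),W\}$.*

*Proof.* Let $S$ and $y$ attain $\mu(Y)$ in (1). An unsaturated vertex $h\in Y$ contributes at least $W\ge2c$. A saturated one carries at least two units on edges of $H$, which also contribute at least $2c$. Since $X$ is independent, the first claim follows.

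Suppose $\mu(Y)<W$. Then $y$ saturates every vertex of price $W$ in $S$. Let $v$ be an inner vertex incident with an edge of $H$ of positive value. If an edge of $P_v$ at $v$ had positive value, that value would lie strictly between 0 and $c$. By saturation, so would the value of the next edge of $P_v$, and so on to the end of the path. These edges would contribute at least $W$, a contradiction. Hence $v$ is saturated by edges of $H$, as is each $h\in Y$. So $y$ restricts to a $Y$-routing, and $\rho(Y)\le\mu(Y)$.

Conversely, take any $Y$-routing and let $S$ be the set of vertices of positive load. For each $h\in(S\cap X)\setminus Y$, add $h'$ to $S$ and saturate $h$ using $hh'$. The right side of (1) is now the cost of the routing. Thus $\mu(Y)\le\rho(Y)$ always holds. ∎

**Lemma 2.4.** *Let $\lambda:=\min_{\varnothing\ne Y\subseteq X}\mu(Y)/(|Y|+1)$.*

*(i) For $\tau\ge0$, the allocation $x^\tau$ is in the core if and only if $\tau(Y)\le\mu(Y)$ for all $\varnothing\neq Y\subseteq X$.*

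*(ii) The nucleolus is $x^\tau$ for some $\tau$ with all entries at least $\lambda$. If $Y$ attains the minimum defining $\lambda$, then $\tau_h=\lambda$ for all $h\in Y$.*

*Proof.* For a coalition $S$, let $Y_S:=\{h\in X:h\in S,\ h'\notin S\}$ and $Z_S:=\{h\in X:h\notin S,\ h'\in S\}$. Then
$$e(S,x^\tau)=e(S,x^0)-\tau(Y_S)+\tau(Z_S).\tag{3}$$
Call $S$ *split* if $Y_S\cup Z_S\ne\varnothing$.

Take a coalition attaining $\mu(Y)$. For each $h\in X\setminus Y$, add $h'$ if $h$ is present and remove $h'$ if $h$ is absent. Neither step increases the excess under $x^0$. We obtain a split coalition $S_Y$ with
$$e(S_Y,x^\tau)=\mu(Y)-\tau(Y).\tag{4}$$
Part (i) follows from (3), (4) and the definition of $\mu$.

For (ii), let $x^*$ be the allocation $x^\tau$ with $\tau\equiv\lambda$. By (3) and the definition of $\lambda$, every split coalition has excess at least $\lambda$ under $x^*$. Moreover $\lambda\ge c$ by Lemma 2.3, and $x^*$ is in the core by (i).

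*Step I: every $S$ with $e(S,x^*)<c$ is a union of blocks.* Such an $S$ is not split, so $e(S,x^0)<c$. Let $y$ be a basic $b$-matching of $G[S]$. By (1) it uses no edge of $H$. By Lemma 1.4, each component of its support that meets some $P_v$ is therefore a single vertex or a full edge of $P_v$. A single vertex would contribute at least $c$ to (1), and so would a full edge of slack 1. Hence $S$ meets each $P_v$ in a union of blocks. As $S$ is not split, it is itself a union of blocks.

*Step II: $\eta$ has the form $x^\tau$.* By (2), Step I and Observation 1.3, every coalition that is not a union of blocks has excess at least $c$ under $\eta$. This applies to each of the sets
$$\{u_1\},\ \{u_2,u_3\},\ \dots,\ \{u_{4W},u_{4W+1}\},\ \{u_{4W+2}\},$$
which partition $P_v$. Each has excess exactly $c$ under $x^0$, and by (2) the allocations $\eta$ and $x^0$ have the same total on $P_v$. So they have the same total on each of these sets, as well as on each block. Starting at $u_1$ and moving along the path, we find that they agree on every vertex of $P_v$. Applying (2) to the remaining blocks gives $\eta=x^\tau$ for some $\tau$.

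*Step III: the value of $\tau$.* By (3), only split coalitions can have different excesses under $\eta$ and $x^*$. By Observation 1.3, all of them have excess at least $\lambda$ under $\eta$. For $\{h'\}$ this says $\tau_h\ge\lambda$. For $S_Y$ it says $\tau(Y)\le\mu(Y)-\lambda$, and the right side equals $\lambda|Y|$ when $Y$ attains the minimum. ∎

### 2.2 Routings and Paths

Let $D$ be a loopless digraph with distinct nodes $s_1,t_1,s_2,t_2$. Form $D^+$ by adding two nodes $d,z$ and three arcs
$$e_d=(d,s_1),\qquad m=(t_1,s_2),\qquad e_z=(t_2,z).$$
The required disjoint paths exist exactly when $D^+$ has a directed $d$–$z$ path through $m$.

Let $H_D$ be the incidence graph of $D^+$. One side consists of the nodes and the other of the arcs. An arc $(u,v)$ is joined to $u$ by its *tail edge* and to $v$ by its *head edge*. For $c\ge4$, put
$$F=\{d\},\qquad X=\{m,z\},\qquad b_m=c-1,\qquad b_z=c-2.$$
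The slacks will be chosen later.

For a $d$–$z$ path $P$ of $H_D$ through $m$, let $y^P$ give the edges of $P$ the values
$$\underbrace{1,\ c-1,\ 1,\ \dots,\ c-1,\ 1}_{\text{from }d\text{ to }m},\quad\underbrace{c-2,\ 2,\ c-2,\ \dots,\ 2,\ c-2}_{\text{from }m\text{ to }z},$$
and all other edges the value 0. This is an $X$-routing. The path enters each arc by an edge of value at most 2 and leaves it by an edge of value at least $c-2$.

**Lemma 2.5.** *For any choice of positive slacks on $H_D$, the following hold.*

*(i) Every $\{m\}$-routing and every $\{z\}$-routing saturates $e_z$ or gives $d$ load $c-1$.*

*(ii) $\rho(X)$ is the minimum of $\sigma\cdot y^P$ over the $d$–$z$ paths $P$ of $H_D$ through $m$.*

*Proof.* In any routing the two sides have equal total load, and inner vertices have load divisible by $c$. Hence
$$\operatorname{load}(d)\equiv\operatorname{load}(m)-\operatorname{load}(z)\pmod c.\tag{5}$$
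The same congruence holds within each component of the support, if vertices outside the component are counted as having load 0.

(i) If $z$ has positive load, then its only neighbour $e_z$ is saturated. Otherwise $m$ must be saturated, and (5) gives $d$ load $c-1$.

(ii) Take an optimal $X$-routing $y$ with minimal support. The support is a forest, because shifting values alternately around a cycle preserves all loads, and in one direction it does not increase the cost.

Let $T$ be the component containing $m$. By (5), $d$ has load 1. If $z\notin T$, the congruence within $T$ would give $d$ load $c-1$. So $z\in T$, and then the same congruence gives $d\in T$. The tree $T$ has no inner leaf, since the edge at such a leaf would be full and would form a component not containing $m$. Thus $d$ and $z$ are leaves of $T$, and the only other possible leaf is $m$.

Suppose $m$ is not on the $d$–$z$ path $P$ of $T$. Then $T$ consists of three paths joining $d$, $m$ and $z$ to a vertex $v$ of degree 3. This vertex is a node of $D^+$, so the paths from $d$ and from $z$ have even length. They start with the values $1$ and $c-2$, so they reach $v$ with the values $c-1$ and $2$. This exceeds the capacity of $v$.

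Hence $m$ lies on $P$, so $T=P$ and $y$ agrees with $y^P$ on $T$. It follows that $\sigma\cdot y\ge\sigma\cdot y^P$. ∎

### 2.3 The Reduction

*Proof of Theorem 1.1.* Let $D$ be an instance of Two Disjoint Paths. We may assume that each terminal meets one arc and every other node meets at most three. To arrange this, attach new pendant terminals, and replace each old node by a binary in-tree and a binary out-tree whose roots are joined by an arc. Then $H_D$ has maximum degree 3.

Let $n$ be the number of arcs of $D^+$, and put
$$c:=20n,\qquad U:=nc^2,\qquad W:=c^3=20U.$$
Give both edges of $e_z$ slack $12nc$. Give all other tail edges slack $c^2$ and all other head edges slack $c$.

Saturating $e_z$ costs $12U$, and a load of $c-1$ on $d$ costs $(c-1)c^2\geq12U$. By Lemma 2.5(i), both $\rho(\{m\})$ and $\rho(\{z\})$ are at least $12U$.

Suppose the disjoint paths exist. Then some $d$–$z$ path $P$ through $m$ enters each of its arcs by the tail edge. In $y^P$, each arc other than $e_z$ costs at most $2c^2+c\cdot c$. Hence $\rho(X)\le12U+3nc^2=15U$.

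Suppose they do not exist. Then every $d$–$z$ path through $m$ leaves some arc by its tail edge, and that arc is not $e_z$. By Lemma 2.5(ii), $\rho(X)\ge(c-2)c^2\ge18U$.

We now enlarge the network so that the two singleton costs are known exactly. For each $h\in X$, attach a path $h\,p_h\,d_h$ with $p_h$ inner, $d_h$ free, and both edges of slack $12nc$. A routing that gives $p_h$ positive load pays exactly $12U$ on this path, and the values $b_h$ and $c-b_h$ on it form an $\{h\}$-routing. Moreover, a $Y$-routing of the enlarged network restricts to a $Y'$-routing of $H_D$, where $Y'$ consists of those $h\in Y$ for which $p_h$ has load 0.

In the enlarged network, both singleton costs are therefore exactly $12U$, and an $X$-routing that uses a new path costs at least $24U$. Let $G$ be the gadget graph of this network. By Lemma 2.3,
$$\mu(\{m\})=\mu(\{z\})=12U,\qquad \mu(X)\ \begin{cases}\le15U&\text{if the disjoint paths exist,}\\ \ge18U&\text{otherwise.}\end{cases}$$

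We apply Lemma 2.4(ii). If the paths do not exist, then $\lambda=6U$ is attained by both singletons, so $\eta=x^{(6U,6U)}$. If they exist, then $\lambda\le5U$ is attained by $X$, so $\eta_{m'}\le5U$. Thus $x^{(6U,6U)}$ is the nucleolus if and only if the paths do not exist.

By Lemma 2.4(i), $x^{(8U,8U)}$ is in the core if and only if $\mu(X)\ge16U$, which again holds if and only if the paths do not exist. Core membership is in coNP because $\nu$ is computable in polynomial time.

Finally, $G$ has $\Theta(n^4)$ vertices and maximum degree at most 5. All numbers are polynomial in $n$, and only $m$ and $z$ are exceptional. ∎

### 2.4 Capacity Four

The reduction needs $c$ to grow. At $c=4$, the first value not covered by Theorem 1.2(ii), the same gadgets still encode an undirected linkage problem. *Shortest Two Disjoint Paths* asks for the minimum total number of edges in vertex-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths of an undirected graph. Its first polynomial-time algorithm, due to Björklund and Husfeldt [4], is algebraic and randomized. See [19] for recent work.

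**Proposition 2.6.** *Shortest Two Disjoint Paths reduces in polynomial time to computing the nucleolus of one game with $c=4$ and $k=2$.*

*Proof.* Orient the $n$ edges arbitrarily to obtain $D$, and put $M:=16n+21$ and $W:=100M$. In $H_D$, give slack $20M$ to the tail edge of $e_d$, slack $M$ to the tail edge of $m$, slack $15M$ to both edges of $e_z$, and slack 4 to all other edges. By Lemma 2.5(i), both singleton costs are at least $60M$.

If $P$ enters $m$ from $s_2$, then $\sigma\cdot y^P\ge82M$. If it enters $m$ from $t_1$, it corresponds to a pair of disjoint paths, of total length $L$ say, and
$$\sigma\cdot y^P=81M+20+16L<82M.$$
By Lemmas 2.3–2.5, the number $3\min\{\eta_{m'},\eta_{z'}\}=3\lambda$ equals $81M+20+16L^*$ if the optimum $L^*$ is finite. Otherwise it is at least $82M$. ∎

## 3 Positive Results

Call $x\in\mathbb Q^N$ *admissible* if $x\ge0$ and $x_u+x_v\ge c\,w(uv)$ for every edge $uv$ with two regular ends. Every core allocation is admissible.

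**Problem (Non-Zero Minimum Excess).** Given a game, an admissible $x$, and $a\in\mathbb Z^N\setminus\{0\}$, minimize $e(S,x)$ over all $S\subseteq N$ with $a(S)\ne0$.

The next proposition is the reduction of [5, 10]. We include the proof because our oracle accepts only admissible vectors.

**Proposition 3.1.** *If Non-Zero Minimum Excess is solvable in polynomial time for a class of games, then so are core membership and nucleolus computation.*

*Proof.* To separate $x$ from the core, first check $x(N)=\nu(N)$ and admissibility, and then call the oracle with $a\equiv1$.

Now consider $(P_\ell)$, and take an integral basis of the linear space parallel to $Q_{\ell-1}$. A coalition $S$ is in $\mathcal S_\ell$ exactly when $a(S)\ne0$ for some basis vector $a$. So once $x$ has passed the core test, at most $\ell|N|$ oracle calls separate the constraints of rounds $1,\dots,\ell$.

Given a separation oracle, the ellipsoid method optimizes over a polyhedron and finds its affine hull in polynomial time, provided each defining inequality has polynomial encoding length [8, Chapter 6]. It remains to bound the length of the $\epsilon_\ell$. Collect the constraints that hold with equality throughout the core or throughout the optimal face of some $(P_\ell)$. Regarded as equations in the unknowns $x,\epsilon_1,\epsilon_2,\dots$, they determine $\epsilon_1$, then $\epsilon_2$, and so on, and finally $x=\eta$. Their coefficients are $0,\pm1$ and their right sides are values of $\nu$. Cramer's rule gives the required bound. ∎

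Fix an instance of Non-Zero Minimum Excess. A *solution* is a pair $(S,y)$ in which $y$ is a $b$-matching of $G[S]$. Its *cost* is $x(S)-w\cdot y$, and it is *feasible* if $a(S)\ne0$. We seek a feasible solution of minimum cost.

Improving a solution may destroy its feasibility. We avoid this by always finding two independent improvements.

**Observation 3.2.** *Let $a(S)\neq0$, and let $\Delta_1,\Delta_2\subseteq N$ be disjoint. Then $a$ is non-zero on at least one of $S\triangle\Delta_1$, $S\triangle\Delta_2$ and $S\triangle(\Delta_1\cup\Delta_2)$.*

Indeed, $a(S)$ is the sum of the first two values minus the third.

### 3.1 Joints, Wires and Satellites

Fix an optimal feasible solution $(S,y)$ with $|S|$ minimum and $y$ basic.

A *satellite* of $h\in X$ is a regular vertex joined to $h$ by a full edge. Satellites are leaves of the support. Let $T$ be the forest that remains when they are deleted.

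A *joint* is a vertex of $T$ that is exceptional, is unsaturated by $y$, or has degree other than 2 in $T$. Let $J$ be the set of joints. The joints cut $T$ into paths, and we call such a path a *wire* if it has an internal vertex. Internal vertices of wires are regular and saturated, so the values of consecutive edges on a wire sum to $c$.

**Lemma 3.3.** *There are at most $4k+2$ joints and at most $4k+1$ wires. If $k\le1$ or $c\le3$, there is an integer $0\le r\le c$, computable from the capacities, such that the values on every wire alternate between $r$ and $c-r$.*

*Proof.* By Lemma 1.4 and admissibility, a component of the support with no exceptional vertex has at most two vertices and non-negative cost. If there were two such components, we could delete one or both and stay feasible by Observation 3.2. This contradicts the choice of $S$, so there is at most one.

The other components, at most $k$ in number, contain at most $k$ unsaturated vertices in total. A saturated regular leaf in one of them is incident with a full edge and is therefore a satellite. Hence at most $2k+2$ vertices of $T$ are exceptional, unsaturated, or of degree at most 1. A forest with at most $2k+2$ leaves has at most $2k$ vertices of degree at least 3. So $|J|\le4k+2$. Suppressing the internal vertices of the wires leaves a forest on $J$, so there are at most $4k+1$ wires.

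If $c\le3$, take $r=1$. If $k=0$, there are no wires. Finally, suppose $X=\{h\}$ and a wire exists. It lies in the component of $T$ containing $h$, and every leaf of this component other than $h$ is unsaturated. Since $y$ is basic, the component is a path from $h$ to an unsaturated vertex, and all its other vertices are saturated. This path is the only wire. The remaining support edges at $h$ lead to satellites and are full, so the wire starts with the value $r:=b_h\bmod c$. ∎

### 3.2 Choosing the Satellites

An exceptional vertex may have many satellites, and these compete with the wires for vertices. We show that a choice of satellites that ignores both the wires and the constraint $a(S)\neq0$ is almost correct.

Let $q_h$ be the number of satellites of $h\in X$, and put $R:=N\setminus(X\cup J)$. An *assignment* is a map $\varphi:R\to X\cup\{\bot\}$ that sends exactly $q_h$ vertices to each $h\in X$, all of them neighbours of $h$. Write $\Lambda(\varphi):=\{v\in R:\varphi(v)\ne\bot\}$. The *gain* of $\varphi$ is
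$$\sum_{v\in\Lambda(\varphi)}g(\varphi(v),v),\qquad\text{where } g(h,v):=c\,w(hv)-x_v.$$
Given $J$ and the numbers $q_h$, an assignment of maximum gain can be found by minimum cost flow.

If $\Lambda(\varphi)$ avoids the wires, we can replace the satellites of $(S,y)$ by those prescribed by $\varphi$. This gives a solution $(S_\varphi,y_\varphi)$ with $|S_\varphi|=|S|$, whose cost is a constant minus the gain of $\varphi$.

**Lemma 3.4 (Proximity).** *Let $\varphi^*$ be any assignment of maximum gain. There is an assignment $\varphi$ avoiding the wires such that $(S_\varphi,y_\varphi)$ is an optimal feasible solution and*
$$|\Lambda(\varphi^*)\setminus\Lambda(\varphi)|\le3k(4k+1)+1.$$

*Proof.* Among the assignments that avoid the wires and give an optimal feasible solution, let $\varphi$ agree with $\varphi^*$ on as many vertices as possible.

Form a directed multigraph on $X\cup\{\bot\}$ with an arc from $\varphi(v)$ to $\varphi^*(v)$ for each $v\in R$ on which the two differ. In-degrees equal out-degrees, so the arcs decompose into simple directed cycles. We identify each cycle $C$ with the corresponding subset of $R$.

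To *switch* a set means to change $\varphi$ to $\varphi^*$ on it. Switching a cycle $C$ yields an assignment, and we let $\gamma(C)$ be the change in gain. Changing $\varphi^*$ to $\varphi$ on $C$ also yields an assignment, so $\gamma(C)\ge0$.

A cycle through $\bot$ has one *entering* vertex, in $\Lambda(\varphi^*)\setminus\Lambda(\varphi)$, and one *leaving* vertex, in $\Lambda(\varphi)\setminus\Lambda(\varphi^*)$. We must count the entering vertices. Each of them is either outside $S_\varphi$ or internal to a wire.

*Case I: entering vertices outside $S_\varphi$.* Suppose there are two. Switching either or both of their cycles gives an assignment that avoids the wires, has no smaller gain, and is closer to $\varphi^*$. By Observation 3.2, one of the three resulting solutions is feasible. This contradicts the choice of $\varphi$. So there is at most one such vertex.

*Case II: entering vertices on wires.* Suppose four of them, $u_1,u_2,u_3,u_4$, lie in this order on one wire and have the same image $h$ under $\varphi^*$. Then $q_h>0$, so $h\in J$. Let $C_1,\dots,C_4$ be their cycles.

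Both $u_1$ and $u_2$ are adjacent to $h$, so the part $P$ of the wire between them has even length. Its values are therefore $t$ at $u_1$ and $c-t$ at $u_2$, for some $0<t<c$. Let $I$ be the set of internal vertices of $P$. All vertices of $P$ are regular, so admissibility gives
$$\sum_{uv\in P}w(uv)\,y_{uv}\le\sum_{uv\in P}\frac{x_u+x_v}{c}\,y_{uv}=x(I)+\frac tc\,x_{u_1}+\frac{c-t}c\,x_{u_2}.$$

Delete $I$ and the edges of $P$ from $(S_\varphi,y_\varphi)$. Add $t$ to the value of $hu_1$ and $c-t$ to the value of $hu_2$. The loads of $u_1$ and $u_2$ are unchanged, and the load of $h$ grows by $c$. By the inequality above, the cost decreases by at least
$$\frac tc\,g(h,u_1)+\frac{c-t}c\,g(h,u_2)\ \ge\ g(h,u_i)$$
for some $i\in\{1,2\}$.

Now switch $C_i\setminus\{u_i\}$, and remove the leaving vertex of $C_i$ from the coalition. The vertex $h$ loses one satellite, which restores its load. Every other exceptional vertex keeps its number of satellites. The cost decreases by a further $\gamma(C_i)-g(h,u_i)$. Altogether we have removed a non-empty set of players and decreased the cost by at least $\gamma(C_i)\ge0$.

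The same operation applies to $u_3$ and $u_4$. It involves a disjoint part of the wire and a different cycle, so the two operations remove disjoint sets and can also be performed together. By Observation 3.2, one of the three resulting solutions is feasible. This contradicts the minimality of $|S|$.

So each wire has at most three entering vertices for each $h\in X$. The bound now follows from Lemma 3.3. ∎

### 3.3 Routing the Wires

When all wires use the same two values, they are interchangeable and form a flow of a single commodity. The non-zero constraint is then handled by a standard residual cycle argument (compare [5] for matchings).

**Lemma 3.5.** *Consider a flow problem on a digraph with integer supplies, finite integer capacities and rational costs. Given integer arc labels $\alpha$ and an integer $\beta$, one can find in polynomial time a cheapest integral flow $f$ with $\alpha\cdot f\ne\beta$, or decide that there is none.*

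*Proof.* Compute a cheapest integral flow $f^0$. We are done if there is none or if $\alpha\cdot f^0\ne\beta$. Otherwise consider its residual digraph, with costs and labels negated on reverse arcs. Every integral flow differs from $f^0$ by a sum of directed residual cycles, all of non-negative cost. It therefore suffices to augment $f^0$ by one unit along a cheapest residual cycle of non-zero label.

A closed walk of non-zero label decomposes into cycles, one of which has non-zero label and no greater cost. So it suffices to find a cheapest such walk with at most as many arcs as there are nodes.

For each pair of ends and each number of arcs, store a cheapest walk and, if one exists, a cheapest walk whose label differs from that of the first. A cheapest walk avoiding any given label can be chosen to extend a stored walk by one arc. Indeed, if its prefix has the label of the first stored walk, substitute that walk. Otherwise both stored walks cost no more than the prefix, and one of their extensions avoids the given label. Dynamic programming therefore fills the table in polynomial time. ∎

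*Proof of Theorem 1.2.* By Proposition 3.1, it suffices to solve Non-Zero Minimum Excess. Let $r$ be as in Lemma 3.3. We enumerate all choices of the following data.

1. A set $J$ of at most $4k+2$ vertices, and numbers $0\le q_h\le|N|$ for $h\in X$, with $q_h=0$ if $h\notin J$. We put $R:=N\setminus(X\cup J)$ and compute an assignment $\varphi^*$ of maximum gain, discarding the choice if there is none.
2. A set $\Lambda\subseteq R$ obtained from $\Lambda(\varphi^*)$ by exchanging at most $3k(4k+1)+1$ vertices.
3. Numbers $\mathrm{out}_j,\mathrm{in}_j\in\{0,\dots,4k+1\}$ for each $j\in J$.

For constant $k$ there are polynomially many choices.

For each choice, form a digraph on $J\cup(R\setminus\Lambda)$. It contains both orientations of every edge of $G$ within this set that does not have both ends in $J$. Consider the non-negative integral flows $f$ in which:

- each $j\in J$ has outflow $\mathrm{out}_j$ and inflow $\mathrm{in}_j$;
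- each vertex of $R\setminus\Lambda$ has equal inflow and outflow, of value at most 1.

After splitting each vertex in two, these are the integral solutions of an ordinary flow problem, whose arc capacities may be taken to be 1.

We convert such an $f$ into edge values $y^f$. Each unit sent from $A$ to $B$ adds $r$ to its edge, and each unit sent from $B$ to $A$ adds $c-r$. Every vertex of $R\setminus\Lambda$ used by $f$ receives load exactly $c$. Each $j\in J$ receives the load
$$L_j=\begin{cases}r\cdot\mathrm{out}_j+(c-r)\cdot\mathrm{in}_j,&j\in A,\\ (c-r)\cdot\mathrm{out}_j+r\cdot\mathrm{in}_j,&j\in B,\end{cases}$$
which does not depend on $f$. Discard the choice if some $L_j>b_j$. Otherwise compute a maximum weight $b$-matching $y^0$ of $G[J\cup\Lambda]$ with each capacity $b_j$ reduced by $L_j$.

Let $S_f$ consist of $J$, $\Lambda$ and the vertices used by $f$. Then $(S_f,y^0+y^f)$ is a solution, and both its cost and $a(S_f)$ are affine functions of $f$. Lemma 3.5 finds the cheapest one with $a(S_f)\ne0$. We return the best solution found over all choices.

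Every candidate is feasible, so it remains to show that some candidate is optimal. Choose $J$ and the $q_h$ as in Sections 3.1 and 3.2, and let $\Lambda=\Lambda(\varphi)$ with $\varphi$ from Lemma 3.4. By Lemma 3.3, each wire can be oriented so that its edges from $A$ to $B$ have value $r$ and its edges from $B$ to $A$ have value $c-r$. Let $\mathrm{out}_j$ and $\mathrm{in}_j$ count the wires that start and end at $j$.

The wires now form one of the flows $f$ above. It satisfies $S_f=S_\varphi$, and $y^f$ reproduces the values on the wires. The rest of $y_\varphi$ lies in $G[J\cup\Lambda]$ and respects the reduced capacities, so its weight is at most that of $y^0$. Hence $(S_f,y^0+y^f)$ is optimal. ∎

## 4 Conclusion

For non-simple bipartite games with an arbitrary common capacity, the nucleolus is computable in polynomial time with one exceptional player and is strongly NP-hard to compute with two. When the common capacity is at most 3, any constant number of exceptions can be handled.

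We do not settle the case in which $c\ge4$ and $k\ge2$ are both constants. Wires can then carry different pairs of values, and Proposition 2.6 shows that an algorithm for $c=4$ and $k=2$ must already solve Shortest Two Disjoint Paths. Our hardness proof also uses edge weights, and we do not know whether a constant number of exceptions can make unit-weight games hard. Finally, the algorithm for $c\le3$ has exponent $O(k^2)$, and it would be interesting to know whether this case is fixed-parameter tractable in $k$.
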